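# A Short Proof of the Null Limit of an Empirical Likelihood Test in High Dimensional Partially Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper gives a short proof of the theorem of Liu, Ren and Zhang that their empirical likelihood statistic has a weighted chi-square null limit, and that its adjusted version has a $\chi^2_2$ limit. One lemma on spline residuals replaces the term-by-term expansions. The proof uses their Lyapunov conditions, their density and smoothness conditions for the nonparametric part, quasi-uniform knots, and a weaker form of the spline approximation of the covariate mean used in their argument. Their factor model is not needed. An example shows that coordinatewise smoothness of the covariate mean does not suffice. Under the other assumptions, a necessary and sufficient condition for the weighted limit is obtained.

**Keywords** Empirical likelihood, high dimensional test, leverage, partially linear models, regression splines.

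## 1 Introduction

Genomic studies often record many more genes ($p$) than subjects ($n$), along with an environmental variable whose effect may be nonlinear. A natural description of such data is the partially linear model
$$Y_j=X_j^{\mathrm T}\beta+g(T_j)+\varepsilon_j,\qquad j=1,\dots,n.\tag{1}$$
The observations are independent and identically distributed, $X_j\in\mathbb R^p$, and $\Sigma=E(X_jX_j^{\mathrm T})$ is finite. The error is independent of $(X_j,T_j)$, with mean zero and variance $\sigma^2\in(0,\infty)$. The function $g$ and the laws of $T_j$ and $\varepsilon_j$ are fixed, while $p$ and the law of $X_j$ given $T_j$ may change with $n$. The hypotheses are
$$H_0:\beta=\beta_0\quad\text{vs}\quad H_1:\beta\ne\beta_0.\tag{2}$$

For linear models, [1] treated (2) with a U-statistic, and [2] obtained an empirical likelihood test by pairing the two halves of the sample. Liu, Ren and Zhang [3] carried the latter test over to (1) by fitting $g$ with splines. Later, [4] studied a different, quadratic-form test in which $g$ is fitted on a separate subsample. The proof in [3] is the only one we know of for its null limit. It expands four sums into eighteen terms, leaves a fifth sum to analogy, and then appeals to Theorem 3.2 of [5].

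Several of our tools come from earlier work. General limit theorems for empirical likelihood with estimated scores are in [6] and [7], and we follow [7] in comparing estimated and ideal scores in mean square. Our Lemma 4.3 is a version of these theorems. Its proof combines the dual bound, as in [6], with the Euclidean likelihood weights of [5]; [8] also argues directly with such weights. For series estimators, bounding the bias by a product of two approximation errors goes back at least to [9]. The leverage bound that we use is a familiar consequence of norm equivalence for splines, see [10], and we prove it directly.

This paper does two things. First, it reproves the null limits of [3] under Assumptions C1–C4 below. The key observation is that the spline fitting error is nearly orthogonal to any bounded-mean-square vector whose coordinates are orthogonal given the $T_j$, even a vector built from the same errors. Second, it determines what the theorem requires of $E(X\mid T)$. The proof in [3] uses the smoothness of this function uniformly in $p$, and C4 is a weaker form of that use. If smoothness is read only coordinate by coordinate, the printed theorem is false. Under C1–C3, our argument proves the weighted limit in every case in which it holds.

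Section 2 states the limit theorems. Section 3 gives the exact condition and the counterexample, and Section 4 is a discussion. The proofs are in the Appendix.

## 2 The Test and Its Null Distribution

Let $\mathcal S$ be a spline space of dimension $K$. Let $P$ be the orthogonal projection of $\mathbb R^n$ onto $\{(s(T_j))_{j\le n}:s\in\mathcal S\}$, and let $Q=I-P$. With $X$ the $n\times p$ design matrix, the least squares residual vector is $r=Q(Y-X\beta_0)$. Put $m=\lfloor n/2\rfloor$ and $i'=i+m$. Throughout, $i$ runs over $1,\dots,m$ and $j$ over $1,\dots,n$.

For a nonrandom $\alpha\in\mathbb R^p$, set
$$U_i=r_ir_{i'}X_i^{\mathrm T}X_{i'},\qquad V_i=r_i\alpha^{\mathrm T}X_i+r_{i'}\alpha^{\mathrm T}X_{i'},\qquad Z_i=(U_i,V_i)^{\mathrm T}.$$
The statistic of [3] is
$$l_m=-2\log\sup\Big\{\prod_i mq_i\ \Big|\ q_i\ge0,\ \sum_iq_i=1,\ \sum_iq_iZ_i=0\Big\},\tag{3}$$
with $l_m=\infty$ if no weights are feasible.

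Write $\eta(t)=E(X_1\mid T_1=t)$ and $\Sigma_1=\mathrm{Var}\{X_1-\eta(T_1)\}$. Suppose that $\alpha^{\mathrm T}\Sigma_1\alpha>0$, and define
$$w_n=\frac{\alpha^{\mathrm T}\Sigma_1\alpha}{\alpha^{\mathrm T}\Sigma\alpha}\in(0,1],\qquad \psi(t)=\frac{\alpha^{\mathrm T}\eta(t)}{\sqrt{\alpha^{\mathrm T}\Sigma_1\alpha}}.$$
Limits are taken as $n\to\infty$, with $p=p_n$ arbitrary. The assumptions are as follows.

**C1** $T_1$ takes values in $[0,1]$ and has a density bounded away from zero and infinity.

**C2** $g\in C^h[0,1]$ for an integer $h\ge1$, and $K\asymp n^{1/(2h+1)}$. The splines have fixed degree $\kappa\ge h-1$. The knots are nonrandom or are symmetric functions of $T_1,\dots,T_n$. With probability tending to one, all knot intervals have length between $c_1/K$ and $c_2/K$, for positive constants $c_1,c_2$.

**C3** For some $\delta>0$,
$$\frac{E|X_1^{\mathrm T}X_2|^{2+\delta}}{\{\mathrm{tr}(\Sigma^2)\}^{(2+\delta)/2}}=o(m^{\delta/2}),\tag{4}$$
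$$\frac{E|\alpha^{\mathrm T}(X_1+X_2)|^{2+\delta}}{(\alpha^{\mathrm T}\Sigma_1\alpha)^{(2+\delta)/2}}=o(m^{\delta/2}).\tag{5}$$

**C4** $R_n:=\min_{s\in\mathcal S}n^{-1}\sum_j\{\psi(T_j)-s(T_j)\}^2=o_p(K^{-1})$.

**Remark 2.1** C1 is Assumption A2 of [3], and C3 consists of its two moment conditions. C2 is the part of its A3 concerning $g$ and $K$, together with the usual conventions on degree and knots, which [3] leaves unstated. Equally spaced knots and equally spaced sample quantiles both qualify.

From the rest of A3 and the condition $\|\alpha\|^2=O(\alpha^{\mathrm T}\Sigma_1\alpha)$, the proof of Lemma 6.1 in [3] takes $R_n=O_p(K^{-2h})$, which implies C4. That rate is valid when A3 is read uniformly in $p$, as $\sup_t\|\eta^{(h)}(t)\|=O(1)$. Indeed, $\psi^{(h)}$ is then bounded by the Cauchy–Schwarz inequality, and result (J) of the Appendix applies. We do not assume A1 or A4 of [3], nor that $EX_1=0$.

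The main theorem of [3] takes the following form.

**Theorem 2.1** *Suppose that* C1–C4 *hold and $w_n\to w\in[0,1]$. Then, under $H_0$,*
$$l_m\xrightarrow{d}\chi^2_{1,1}+w\chi^2_{1,2},\tag{6}$$
*where the two $\chi_1^2$ variables are independent.*

**Remark 2.2** If $w_n$ does not converge, passing to subsequences shows that the distribution functions of $l_m$ and $\chi^2_{1,1}+w_n\chi^2_{1,2}$ differ by $o(1)$ uniformly. If $X_1$ and $T_1$ are independent, then $\psi$ is constant and C4 is automatic.

To remove the weight, put $\nu_1=m\sigma^4\mathrm{tr}(\Sigma^2)$, $\nu_2=2m\sigma^2\alpha^{\mathrm T}\Sigma\alpha$ and $\nu_3=w_n\nu_2$. The adjusted statistic of [3] is
$$l_m^*=\xi l_m,\qquad \xi=\frac{(\sum_iU_i)^2/\nu_1+(\sum_iV_i)^2/\nu_3}{(\sum_iU_i)^2/\nu_1+(\sum_iV_i)^2/\nu_2}.\tag{7}$$

**Theorem 2.2** *Under* C1–C4 *and $H_0$, $l_m^*\xrightarrow{d}\chi^2_2$. This remains true when $\nu_1,\nu_2,\nu_3$ are replaced by $\sum_iU_i^2$, $\sum_iV_i^2$ and $\|r\|^2\|QX\alpha\|^2/n$, respectively.*

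## 3 The Test without the Approximation Assumption

We now drop C4. Let $\mathbf g=(g(T_j))_{j\le n}$, and define
$$G=\sqrt{\frac{w_n}{2m}}\,\big(\psi(T_j)\big)_{j\le n},\qquad D_n=\|QG\|^2+\sigma^{-2}(G^{\mathrm T}Q\mathbf g)^2.\tag{8}$$
The two terms of $D_n$ are the extra variance and the squared bias caused by the part of $\psi$ that the splines miss.

**Theorem 3.1** *Suppose that* C1–C3 *and $H_0$ hold and $w_n\to w$. Then* (6) *holds if and only if $D_n\xrightarrow{p}0$.*

Coordinatewise smoothness does not imply this condition, even when the derivative bounds are common to all coordinates.

**Example 3.1** Take $h=2$, cubic splines with simple equally spaced knots, $K\asymp n^{1/5}$, $p=n^2$, $N=\lfloor\sqrt n\rfloor$, $g=0$ and $\alpha=(1,\dots,1)^{\mathrm T}$. Let $T_j\sim U(0,1)$, let $F_j\in\mathbb R^p$ and $\varepsilon_j$ be standard normal, all independent, and set
$$X_j=\sqrt{2/p}\,\cos(2\pi NT_j)\,\alpha+F_j.$$
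The coordinates of $\eta$ and their first two derivatives are uniformly bounded. All hypotheses of Theorem 2.1 in [3] hold if A3 is read coordinatewise, and $w_n=1/2$. Nevertheless, $D_n\xrightarrow{p}1/2$ and $l_m\xrightarrow{d}\chi^2_2$.

## 4 Discussion

The proof rests on three facts about the fitting error, collected in Lemma 4.1. The error is uniformly small, which settles all sample second moments at once. It is nearly orthogonal to conditionally orthogonal noise, which removes the linear remainders of both scores. Its coordinates are exchangeable, which removes the one quadratic remainder. Only two moments of $\varepsilon$ are used.

The argument also covers two points that [3] passes over. The fitted function depends on all the errors, so the off-diagonal terms omitted from $E(U_3^{*2})$ there need not vanish. In addition, the likelihood expansion requires the largest score to be negligible.

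We have not treated local alternatives or the partial test of [3]. For the latter, the projection also involves the nuisance covariates, whose leverage would need a separate bound.

## Appendix

Assume $H_0$ and C1–C3, and rescale so that $\sigma=1$. By C2, $K^{-2h}\asymp K/n$ and $K^2/n\to0$. Write $E_T$ for expectation given $T_1,\dots,T_n$. By the conditional Markov inequality, an $O_p$ or $o_p$ bound on $E_TA$ passes to a nonnegative variable $A$. We use two textbook results.

**(J)** If $f\in C^h[0,1]$, $\kappa\ge h-1$, and the knot intervals have length at most $d$, then some $s\in\mathcal S$ satisfies $\sup|f-s|\le C_\kappa d^h\sup|f^{(h)}|$. This is Jackson's theorem for splines [11, Chapter XII].

**(L)** Let $\zeta_i$ be a triangular array of independent centered vectors of fixed dimension. Suppose that $\sum_iE\zeta_i\zeta_i^{\mathrm T}\to\Omega$ and $\sum_iE\{\|\zeta_i\|^21(\|\zeta_i\|>t)\}\to0$ for every $t>0$. Then
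$$\sum_i\zeta_i\xrightarrow{d}N(0,\Omega),\qquad \max_i\|\zeta_i\|\xrightarrow{p}0,\qquad \sum_i\zeta_i\zeta_i^{\mathrm T}\xrightarrow{p}\Omega.$$
The first limit is the Lindeberg–Feller theorem [12, Proposition 2.27], and the second is a union bound. The third follows by truncating at a small $t$, after which each entry of the sum has variance $O(t^2)$.

**Lemma 4.1** *The fitting error $\Delta=r-\varepsilon$ satisfies:*

(a) $\|\Delta\|_\infty=o_p(1)$;

(b) *$y^{\mathrm T}\Delta=o_p(1)$ for any random $y\in\mathbb R^n$ with $E\|y\|^2=O(1)$ and $E_T(y_jy_k)=0$ for $j\ne k$;*

(c) $\sum_i\Delta_i^2\Delta_{i'}^2=o_p(1)$.

*Proof* We first bound the leverage $\ell=\max_jP_{jj}$. Cut $[0,1]$ into $\lceil(2\kappa+2)K/c_1\rceil$ equal cells. Each has expected count of order $n/K$. By Chebyshev's inequality and a union bound, all cells receive at least half their expected count, except with probability $O(K^2/n)$.

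On this event, for any $s\in\mathcal S$, each cell has a point at which $s^2\le C(K/n)\sum_js(T_j)^2$. When the knots are spaced as in C2, each knot interval contains $2\kappa+1$ consecutive cells. Taking such a point in every other cell gives $\kappa+1$ nodes, separated by a fixed fraction of the interval. Lagrange interpolation at these nodes shows that, with probability tending to one,
$$\sup s^2\le C'\frac Kn\sum_js(T_j)^2\qquad\text{for all }s\in\mathcal S.\tag{9}$$
The $j$th column of $P$ is a vector of spline values whose $j$th entry and squared norm both equal $P_{jj}$. Thus (9) gives $\ell=O_p(K/n)$.

By (J), $\mathbf g$ differs from a vector of spline values by a vector $e$, depending only on the $T_j$, with $\|e\|_\infty^2=O_p(K/n)$. Hence $\|e\|^2=O_p(K)$. Since $r=Q(\varepsilon+e)$ and $E_T\|P\varepsilon\|^2\le K$,
$$\Delta=e-\pi,\qquad \pi=P(\varepsilon+e)=P\pi,\qquad \|\pi\|^2=O_p(K).$$

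(a) The Cauchy–Schwarz inequality gives $\|\Delta\|_\infty\le\|e\|_\infty+\sqrt\ell\,\|\pi\|=O_p(K/\sqrt n)$.

(b) We have $|y^{\mathrm T}\Delta|\le|y^{\mathrm T}e|+\|Py\|\,\|\pi\|$, and
$$E_T\{(y^{\mathrm T}e)^2+\|Py\|^2\}=\sum_j(e_j^2+P_{jj})E_Ty_j^2=O_p(K/n).\tag{10}$$
So $y^{\mathrm T}\Delta=O_p(K/\sqrt n)$. No independence between $y$ and $\varepsilon$ is required.

(c) Permuting the observations permutes $\Delta$, so its coordinates are exchangeable. Therefore $E(\Delta_i^2\Delta_{i'}^2/\|\Delta\|^4)\le1/\{n(n-1)\}$, where $0/0=0$. As $\|\Delta\|^2=O_p(K)$, the sum in (c) is $O_p(K^2/n)$. ∎

We next normalize the scores. Put
$$a_i=\frac{X_i^{\mathrm T}X_{i'}}{\sqrt{\nu_1}},\qquad x_j=\frac{\alpha^{\mathrm T}X_j}{\sqrt{\nu_2}},\qquad u_j=\frac{\alpha^{\mathrm T}\{X_j-\eta(T_j)\}}{\sqrt{\nu_3}}.$$
Then $Ea_i^2=1/m$, $Ex_j^2=Eu_j^2=1/(2m)$ and $x=\sqrt{w_n}\,u+G$. The statistic (3) is unchanged if $Z_i$ is replaced by
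$$z_i=(a_ir_ir_{i'},\ x_ir_i+x_{i'}r_{i'})^{\mathrm T}.$$
Write $S=(S_1,S_2)^{\mathrm T}=\sum_iz_i$.

**Lemma 4.2** *We have*
$$\max_i\|z_i\|\xrightarrow{p}0,\qquad \sum_iz_iz_i^{\mathrm T}\xrightarrow{p}I_2,\tag{11}$$
*and there is $W=(W_1,W_2)^{\mathrm T}\xrightarrow{d}N(0,I_2)$ such that*
$$S_1=W_1+o_p(1),\qquad S_2=\sqrt{w_n}\{W_2+o_p(1)\}+G^{\mathrm T}r.\tag{12}$$

*Proof* With $B=\alpha^{\mathrm T}(X_1+X_2)$, we have $\alpha^{\mathrm T}X_1=E(B\mid X_1)-EB/2$. Conditional expectation is a contraction in $L^{2+\delta}$, so C3 gives
$$\sum_iE|a_i|^{2+\delta}+\sum_jE|x_j/\sqrt{w_n}|^{2+\delta}+\sum_jE|u_j|^{2+\delta}\to0.\tag{13}$$

Let $z_i^0$ be $z_i$ with $r$ replaced by $\varepsilon$. Let $z_i^1$ be $z_i^0$ with $x$ replaced by $u$, and put $W=\sum_iz_i^1$. Each of these two arrays consists of independent centered vectors with covariance $I_2/m$. Their norms are at most $b_i\omega_i$, where
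$$b_i=|a_i|+|x_i|+|x_{i'}|+|u_i|+|u_{i'}|\quad\text{and}\quad \omega_i=(1+|\varepsilon_i|)(1+|\varepsilon_{i'}|)$$
are independent and $\sum_iEb_i^2=O(1)$. For any $M>0$, both Lindeberg sums are at most
$$E\{\omega_1^21(\omega_1>M)\}\sum_iEb_i^2+t^{-\delta}M^{2+\delta}\sum_iEb_i^{2+\delta}.\tag{14}$$
Letting $n\to\infty$ and then $M\to\infty$ shows that (L) applies to both arrays.

When $\|\Delta\|_\infty\le1$, we have $\|z_i-z_i^0\|\le\|\Delta\|_\infty b_i\omega_i$. Lemma 4.1(a) thus gives $\sum_i\|z_i-z_i^0\|^2=o_p(1)$. By the triangle and Cauchy–Schwarz inequalities, (11) passes from $z_i^0$ to $z_i$.

For even $n$, put $y_i=a_i\varepsilon_{i'}$ and $y_{i'}=a_i\varepsilon_i$. Then
$$S_1=W_1+y^{\mathrm T}\Delta+\sum_ia_i\Delta_i\Delta_{i'},\qquad S_2=\sqrt{w_n}\,(W_2+u^{\mathrm T}\Delta)+G^{\mathrm T}r.$$
Lemma 4.1(b) applies to $y$, whose coordinates carry distinct errors. It also applies to $u$, whose coordinates are independent and centered given the $T_j$. The remaining sum is $o_p(1)$ by the Cauchy–Schwarz inequality and Lemma 4.1(c).

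For odd $n$, set $y_n=0$. The formula for $S_2$ gains the term $\sqrt{w_n}\,u_n\varepsilon_n-x_nr_n$, which is $o_p(\sqrt{w_n})$ by (13) and Lemma 4.1(a). ∎

**Lemma 4.3** *If* (11) *holds and either $S$ or $l_m$ is $O_p(1)$, then $l_m=\{1+o_p(1)\}\|S\|^2$.*

*Proof* Whenever $\max_i|t_i|=o_p(1)$, Taylor's formula gives
$$2\sum_i\log(1+t_i)=2\sum_it_i-\{1+o_p(1)\}\sum_it_i^2.\tag{15}$$
Let $\lambda=O_p(1)$. With probability tending to one, all $1+\lambda^{\mathrm T}z_i$ are positive. For feasible weights, the numbers $mq_i(1+\lambda^{\mathrm T}z_i)$ have average one, so their product is at most one. Hence
$$l_m\ge2\sum_i\log(1+\lambda^{\mathrm T}z_i)=2\lambda^{\mathrm T}S-\{1+o_p(1)\}\|\lambda\|^2.$$
A unit vector $\lambda$ along $S$ shows that $l_m=O_p(1)$ implies $S=O_p(1)$. In either case we may therefore take $\lambda=S$, which gives the lower bound.

For the upper bound, put $H=\sum_iz_iz_i^{\mathrm T}-SS^{\mathrm T}/m\xrightarrow{p}I_2$ and $t_i=-S^{\mathrm T}H^{-1}(z_i-S/m)$. Then
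$$\max_i|t_i|=o_p(1),\qquad \sum_it_i=0,\qquad \sum_it_iz_i=-S,\qquad \sum_it_i^2=S^{\mathrm T}H^{-1}S.$$
The weights $q_i=(1+t_i)/m$ are thus feasible with probability tending to one, and (15) gives $l_m\le\{1+o_p(1)\}\|S\|^2$. ∎

**Proof of Theorem 2.1** Since $r=Q\varepsilon+Q\mathbf g$ and $Q\mathbf g=Qe$, C4 gives
$$E_T(G^{\mathrm T}r)^2=D_n\le(1+\|e\|^2)\|QG\|^2=O_p(K)\,w_nR_n=o_p(w_n).\tag{16}$$
By (12), $(S_1,S_2/\sqrt{w_n})^{\mathrm T}\xrightarrow{d}N(0,I_2)$. Lemma 4.3 now yields (6). ∎

**Proof of Theorem 2.2** The normal limit just obtained does not require $w_n$ to converge. Since $\xi=(S_1^2+S_2^2/w_n)/\|S\|^2$, Lemma 4.3 gives
$$l_m^*=\{1+o_p(1)\}(S_1^2+S_2^2/w_n)\xrightarrow{d}\chi^2_2.$$

It remains to show that each estimator, divided by its target, tends to one in probability. For $\nu_1$ and $\nu_2$ this is (11). For $\nu_3$ the ratio is $(\|r\|^2/n)\|Qx\|^2/w_n$. Its first factor tends to one by Lemma 4.1(a) and the law of large numbers. For the second, $\|u\|^2\xrightarrow{p}1$ by (13) and (L), while (10) and (16) give
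$$\|Qx/\sqrt{w_n}-u\|\le\|Pu\|+\|QG\|/\sqrt{w_n}=o_p(1).\qquad∎$$

This completes the proofs of the two limit theorems. The remaining arguments concern Section 3 only.

**Proof of Theorem 3.1** If $D_n\xrightarrow{p}0$, then $G^{\mathrm T}r=o_p(1)$ by the first equality in (16). So (6) follows from Lemmas 4.2 and 4.3.

Conversely, assume (6). Put $\tau=\|QG\|^2$, $\mu=G^{\mathrm T}Q\mathbf g$ and $v=\sqrt{w_n}\,u+QG$. The same two lemmas give
$$l_m=W_1^2+(v^{\mathrm T}\varepsilon+\mu)^2+o_p(1),\qquad W_1=\sum_ia_i\varepsilon_i\varepsilon_{i'}.$$
We have $\|G\|=O_p(1)$, and (13) gives $\|QG\|_\infty\le\|G\|_\infty+\sqrt\ell\,\|G\|=o_p(1)$. Thus $E_T(u^{\mathrm T}QG)^2\le\|QG\|_\infty^2E_T\|u\|^2=o_p(1)$. Using (13) and the truncation in (L), we obtain
$$\max_i|a_i|+\|v\|_\infty=o_p(1),\qquad \sum_ia_i^2\xrightarrow{p}1,\qquad \|v\|^2=w+\tau+o_p(1)=O_p(1).$$

For independent standard normal variables $N_1,N_2$, let
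$$\phi(s,\mu)=Ee^{-\{N_1^2+(\sqrt sN_2+\mu)^2\}/2}=\frac{e^{-\mu^2/\{2(1+s)\}}}{\sqrt{2(1+s)}}.$$
Consider first nonrandom weights $a,v$ whose largest entry tends to zero, with $\sum_ia_i^2\to1$ and $\|v\|$ bounded. Along any subsequence on which $\|v\|^2\to s$, the bound (14) and (L) give $(W_1,v^{\mathrm T}\varepsilon)\xrightarrow{d}(N_1,\sqrt sN_2)$. The integrands defining $\phi$ are bounded and Lipschitz in this pair, uniformly in $\mu$. Hence
$$\sup_\mu\Big|Ee^{-\{W_1^2+(v^{\mathrm T}\varepsilon+\mu)^2\}/2}-\phi(\|v\|^2,\mu)\Big|\to0.$$
This holds for every such sequence of weights. It therefore holds in probability for our random weights, conditionally on all $(X_j,T_j)$.

Since $\phi$ is Lipschitz in $s$ uniformly in $\mu$, bounded convergence and (6) yield
$$E\phi(w+\tau,\mu)=Ee^{-l_m/2}+o(1)\to\phi(w,0).$$
On $[0,\infty)\times\mathbb R$, the continuous function $(\tau,\mu)\mapsto\phi(w+\tau,\mu)$ vanishes at infinity and has its unique maximum at $(0,0)$. It follows that $D_n=\tau+\mu^2\xrightarrow{p}0$. ∎

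**Verification of Example 3.1** Here $X_j-\eta(T_j)=F_j$ is standard normal, so A1 and A4 of [3] hold. Also $\Sigma_1=I_p$ and $\Sigma=I_p+\alpha\alpha^{\mathrm T}/p$, which give $\|\alpha\|^2=\alpha^{\mathrm T}\Sigma_1\alpha$ and $w_n=1/2$. Since $\|\eta(t)\|^2\le2$, both ratios in C3 are bounded for $\delta=2$. Finally, $G_j=\cos(2\pi NT_j)/\sqrt{2m}$, so $\|G\|^2\xrightarrow{p}1/2$.

Let $\Pi$ be the orthogonal projection onto vectors whose $j$th entry depends only on the label $\lfloor NT_j\rfloor$. Given these labels, the $G_j$ are independent and centered, with variance $1/(4m)$. Thus $E\|\Pi G\|^2\le N/(4m)\to0$.

Equivalence of norms on cubic polynomials gives $\sup|s'|\le CK\sup|s|$ for $s\in\mathcal S$. By (9), with probability tending to one, every unit vector of spline values is within squared distance
$$nN^{-2}\sup|s'|^2=O(K^3/N^2)=o(1)$$
of the range of $\Pi$. Consequently,
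$$\|PG\|\le\|\Pi G\|+\|(I-\Pi)P\|_{\mathrm{op}}\|G\|=o_p(1).$$
As $g=0$, we obtain $D_n\xrightarrow{p}1/2$ and $G^{\mathrm T}r=G^{\mathrm T}\varepsilon+o_p(1)$. By (12), $S=\sum_iz_i^0+o_p(1)\xrightarrow{d}N(0,I_2)$, and Lemma 4.3 gives $l_m\xrightarrow{d}\chi^2_2$. ∎
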